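# Implicit Regularization and the Range of Dependencies Learned by Deep ReLU Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks generalize poorly on tasks that couple distant parts of the input. Razin, Maman and Cohen (2022) attributed this to implicit regularization, on the basis of experiments and of a model with multiplicative non-linearity. We prove this explanation for deep ReLU convolutional networks, under two standard models of implicit regularization, and determine its strength. The task is to decide whether two items at displacement $\Delta$ belong to the same class, which four channels express exactly. The maximum-margin network of depth $L$ and any width needs $\exp(\Theta(\|\Delta\|^2/L))$ examples, up to a polynomial in $L$, and we find the exact exponent. We also find the exact exponent for gradient descent at infinite width. At intermediate ranges it is half as large. Minimum-norm residual networks need $\exp(\Theta(\|\Delta\|))$ examples however deep they are. On general data, we show that minimum-norm networks are approximately sums of local functions. Finally, adding one explicit regularizer to margin maximization makes the sample complexity polynomial, with no change to the architecture.

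## 1 Introduction

The receptive field of a deep convolutional network usually covers its whole input. Nevertheless, trained networks behave much like sums of local detectors (Brendel & Bethge, 2019), and fail on simple tasks whose relevant parts are far apart (Linsley et al., 2018). If the cause is limited expressiveness, the architecture has to change. If the cause is the way training chooses among the functions that fit the data, a different objective may suffice.

Razin et al. (2022) argued for the second explanation. They derived equations of motion for hierarchical tensor factorization, which is equivalent to a convolutional network with product pooling, and identified a tendency towards low separation rank. They also trained ResNets to decide whether two images on a blank canvas have the same class. The networks fit the training set at every distance between the images. Test accuracy fell as the distance grew, and an explicit regularizer recovered much of it.

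Their theory does not account for this experiment. It covers neither ReLU networks nor generalization, and separation rank does not register distance: the product of two input bits has separation rank one wherever the bits lie. It has thus remained open whether implicit regularization prevents a standard convolutional network from learning dependencies that it can express, and at what range this happens.

We answer both questions. For a two-item version of the same-class task, with $3\times3$ filters, depth $L$ and displacement $\sqrt{L\log L}\ll\|\Delta\|\ll L$, our results are as follows.

| Learning rule | Number of examples |
|---|---|
| Maximum margin, any width (Theorem 2) | $\exp\big((\frac38+o(1))\lVert\Delta\rVert^2/L\big)$ |
| Minimum-norm residual network, any width (Theorem 3) | $\exp(\Theta(\lVert\Delta\rVert))$ |
| Gradient descent, infinite width (Theorem 4) | $\exp\big((\frac3{16}+o(1))\lVert\Delta\rVert^2/L\big)$ |
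| Minimum norm with an added path norm term (Theorem 5) | at most polynomial in $L$ |

Rows one, three and four concern the same architecture, so their differences come from regularization alone. In particular, margin maximization, which learns features, needs roughly the square of the number of examples needed without feature learning. The bias is not specific to this task. Theorem 1 shows that whenever each training image has a distinctive patch, every minimum-norm network is uniformly close to a sum of local functions.

Our results on minimum norm concern global minimizers, and our result on gradient descent concerns infinite width. We do not analyze gradient descent at finite width.

Section 2 presents the networks and learning rules, and Section 3 defines the task. Section 4 establishes locality and its cost in examples. Section 5 removes this cost by explicit regularization. Section 6 discusses related work and Section 7 concludes. Complete proofs are in Appendix A.

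## 2 Preliminaries: Networks and Learning Rules

The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm, and $\sigma$ denotes the ReLU. We fix a spatial dimension $q\ge1$, a filter radius $r\ge1$ and a number $\gamma\in(0,1)$. Filters are supported on $J:=\{-r,\dots,r\}^q$, and $k:=|J|$. Positive constants $c,C$ depend only on $q,r,\gamma$ and may change between occurrences. The depth $L$ is assumed to exceed such a constant.

### 2.1 Plain and Residual Convolutional Networks

An *image* is a finitely supported map $x:\mathbb Z^q\to\mathbb R^d$, and $\|x\|_1:=\sum_p\|x_p\|$. A pixel $x_p$ may represent a vectorized patch. The *plain network* of width $m$ computes $h^l_p\in\mathbb R^m$, for $l=0,\dots,L$, and an output by
$$
h^0_p=\sigma(Ux_p),\qquad h^l_p=\sigma\Big(\sum_{j\in J}W^l_jh^{l-1}_{p-j}\Big),\qquad f_\theta(x)=\sum_p\langle a,h^L_p\rangle .\tag{1}
$$
The *residual network* replaces the middle equation with
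$$
h^l_p=h^{l-1}_p+V^l\sigma\Big(\sum_{j\in J}W^l_jh^{l-1}_{p-j}\Big).\tag{2}
$$
Here $W^l_j,V^l\in\mathbb R^{m\times m}$, $W^l:=(W^l_j)_{j\in J}$, and $\theta$ collects all weights.

### 2.2 Norm Minimization

Given a sample $(x^i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, a *minimum-norm network* is a solution of
$$
\min_\theta\ \|\theta\|^2\quad\text{subject to}\quad y_if_\theta(x^i)\ge1\ \text{ for all }i.\tag{3}
$$
This is the usual model for training with vanishing weight decay. For plain networks it is margin maximization (Wei et al., 2019). Once unregularized gradient flow on the logistic loss fits the data with such a network, it converges in direction to a KKT point of (3) (Lyu & Li, 2020; Ji & Telgarsky, 2020).

### 2.3 Gradient Descent at Large Width

For a plain network let $F_\theta:=(2/m)^{(L+1)/2}k^{-L/2}f_\theta$, and draw $\theta_0$ with independent standard Gaussian entries. Train all layers by gradient descent, with a small fixed step size, on the squared loss of the centered predictor $F_\theta-F_{\theta_0}$ (cf. Chizat et al., 2019). *Wide gradient descent* returns the limit of this predictor as the width, and then the number of steps, tend to infinity.

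## 3 Dependencies of a Given Range

We call $\Delta\in2\mathbb Z^q\setminus\{0\}$ *admissible* if $\|\Delta\|_\infty\le(2r-\gamma)L$. No neuron sees two pixels farther apart than $2rL$, so this covers almost the whole expressible range. From here on $\Delta$ is admissible.

**Definition 1.** Let $o_{1}:=(1,0)$ and $o_{-1}:=(0,1)$. A *same-class task* is a distribution over images that vanish outside $\{0,\Delta\}$ and satisfy
$$x_0=(o_s,\xi),\qquad x_\Delta=(o_{s'},\xi'),$$
where $s,s'\in\{\pm1\}$ and $\xi,\xi'$ are unit vectors in $\mathbb R^{d-2}$. The label is $y=ss'$.

The vectors $\xi,\xi'$ describe the appearance of the items and are irrelevant to the label.

**Definition 2.** The *sample complexity* of a learning rule is the least $n_0\ge1$ with the following property. For every $n\ge n_0$, every $d$ and every same-class task, with probability at least $0.9$ over $n$ independent examples, every predictor $f$ that the rule may return has error $\Pr[yf(x)\le0]\le0.01$.

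Expressiveness is no obstacle to these tasks.

**Proposition 1.** *The function $2ss'$ is computed on all same-class tasks by a plain network of width $4$ with $\|\theta\|^2\le CL$, and by a residual network of width $8$ with $\|\theta\|^2\le C\|\Delta\|$.*

*Proof.* Deferred to Appendix A.3. ∎

Our answers are stated in terms of
$$
\varphi(\lambda):=\frac1k\sum_{j\in J}\cosh\langle\lambda,j\rangle,\qquad \psi(\lambda):=\frac1k\sum_{j\in J}\cosh^2\langle\lambda,j\rangle,
$$
$$
N_{\rm norm}:=\sup_{\lambda\in\mathbb R^q}\frac{e^{\langle\lambda,\Delta\rangle}}{\psi(\lambda)^L},\qquad N_{\rm ker}:=\sup_{\lambda\in\mathbb R^q}\frac{e^{\langle\lambda,\Delta\rangle/2}}{\varphi(\lambda)^L}.\tag{4}
$$
Since $\varphi(\lambda)^2\le\psi(\lambda)\le\varphi(2\lambda)$ and $\varphi(\lambda)\le e^{r^2\|\lambda\|^2/2}$, we have
$$e^{\|\Delta\|^2/(8r^2L)}\le N_{\rm ker}\le N_{\rm norm}\le N_{\rm ker}^2.$$
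When $\|\Delta\|=o(L)$, expanding $\varphi$ and $\psi$ at zero gives
$$
\log N_{\rm norm}\sim\frac{3\|\Delta\|^2}{4r(r+1)L}\sim2\log N_{\rm ker}.\tag{5}
$$

## 4 Analysis: Implicit Regularization Towards Locality

### 4.1 Informal Overview

The influence of a pixel spreads through a plain network like a random walk, whose step probabilities are proportional to the norms of the filter taps. Weight sharing gives all pixels the same walk. Two distant pixels therefore interact only where the tails of their walks overlap, and an interaction of unit size requires an exponentially large product of weight norms.

The network can instead memorize the sample through local features. This needs a product of norms that is only polynomial in $n$, and about $\sqrt n$ in high dimension. Memorization is selected until it becomes the more expensive option.

The mechanism is related to low rank. Using two channels, a network can move two items towards each other without loss, but it pays for the extra channel in every layer. The cheapest comparison turns out to let both items diffuse in a single channel.

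### 4.2 Minimum-Norm Networks Are Sums of Local Functions

**Definition 3.** For $\delta\in(0,1]$, a sample is *$\delta$-separated* if for every $i$ there are a position $p_i$ and a unit vector $u_i$ such that $\langle u_i,x^i_{p_i}\rangle\ge\delta$, and $\langle u_i,x^{i'}_p\rangle\le0$ for all $(i',p)\ne(i,p_i)$.

For normalized patches with an appended constant coordinate, this says that each image has one patch that differs from all others in the sample. The images and labels are otherwise arbitrary.

**Theorem 1.** *Let the sample be $\delta$-separated, $m\ge n+2$ and $\epsilon\in(0,1]$. For every minimum-norm network there is a function $g$, with $g(0)=0$, such that every image $x$ satisfies*
$$
\Big|f_\theta(x)-\sum_pg\big((x_{p+v})_{\|v\|_\infty\le R}\big)\Big|\le\epsilon\|x\|_1 .
$$
*The radius obeys*
$$
R\le C\sqrt{L\log\frac{Ln}{\delta\epsilon}}\quad\text{for plain networks},\qquad R\le C\log\frac{2n}{\delta\epsilon}\quad\text{for residual networks.}
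$$

*Proof sketch (proof in Appendix A.4).* A memorizing network bounds the optimal norm. A tail bound for the influence walk then allows each receptive field to be truncated. ∎

The nominal receptive field has radius $rL$. For residual networks, the radius that is actually used does not grow with depth at all. This already gives an exponential lower bound for one fixed distribution with four input channels.

**Corollary 1.** *Let $d=4$, let $s,s',\xi,\xi'$ be independent and uniform, and let $m\ge n+2$. Suppose that $n\le L^{-C}e^{c\|\Delta\|^2/L}$ for plain networks, or $n\le ce^{c\|\Delta\|}$ for residual networks. With probability at least $0.9$, every minimum-norm network satisfies $|\mathbb E[yf_\theta(x)]|\le0.01$. Its hinge loss is thus zero on the sample and at least $0.99$ on the distribution.*

*Proof.* Deferred to Appendix A.4. ∎

### 4.3 Sample Complexity of Norm Minimization

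Our main result determines the number of examples up to a polynomial in the depth.

**Theorem 2.** *For plain networks of any width $m\ge4$, the sample complexity of norm minimization lies between $L^{-C}N_{\rm norm}$ and $L^CN_{\rm norm}$.*

*Proof sketch (proof in Appendix A.5).* Norm minimization is equivalent to minimizing a product $M$ of layer norms. In every network the interaction between the two items is at most $CM/\sqrt{N_{\rm norm}}$. A single channel with filter proportional to $\cosh\langle\lambda,j\rangle$ attains this bound up to $L^C$, and a Rademacher estimate yields the upper bound. For the lower bound we construct a task whose samples can be fit with $M\le L^C\sqrt n$, and on which every nearly additive interpolant errs. ∎

Exact minimization is not essential. For networks whose squared norm is within a factor $1+\beta$ of optimal, the same proof gives the lower bound $L^{-C}(1+\beta)^{-L-2}N_{\rm norm}$. When $\|\Delta\|$ is proportional to $L$, this is exponential for a small constant $\beta$.

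Theorem 2 shows that a plain network overcomes locality once its depth is nearly quadratic in the range. For residual networks, no depth suffices.

**Theorem 3.** *For residual networks of any width $m\ge8$, the sample complexity of norm minimization lies between $ce^{c\|\Delta\|}$ and $e^{C\|\Delta\|}$, uniformly in $L$.*

*Proof sketch (proof in Appendix A.6).* Memorization costs squared norm $O(\log n)$, whereas comparing the items costs $\Theta(\|\Delta\|)$. The upper bound uses a Rademacher estimate that is independent of depth. ∎

### 4.4 Sample Complexity of Gradient Descent

**Theorem 4.** *The sample complexity of wide gradient descent lies between $L^{-C}N_{\rm ker}$ and $L^CN_{\rm ker}$.*

*Proof sketch (proof in Appendix A.7).* We expand the tangent kernel in the inner products between items. The terms involving both items have total weight at most $L^C/N_{\rm ker}$, and the bilinear term alone has weight at least $L^{-C}/N_{\rm ker}$. ∎

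By (5), when $\sqrt{L\log L}\ll\|\Delta\|\ll L$, the sample complexity of margin maximization is that of wide gradient descent raised to the power $2+o(1)$. Optimizing the features thus strengthens the locality that is present at initialization.

## 5 Removing Locality via Explicit Regularization

The overview suggests a regularizer under which an extra channel is paid for once, rather than in every layer. The path norm (Neyshabur et al., 2015) has this property. For a plain network let
$$\Pi(\theta):=|a|^\top\bar W^L\cdots\bar W^1\bar u,$$
where $\bar W^l:=\sum_j|W^l_j|$, absolute values are entrywise, and $\bar u$ lists the norms of the rows of $U$.

**Theorem 5.** *For plain networks of any width $m\ge4$, replacing the objective of (3) by $\|\theta\|^2+\Pi(\theta)$ gives sample complexity at most $CL^{2q+3}$, for every admissible $\Delta$.*

*Proof sketch (proof in Appendix A.3).* The network of Proposition 1 has constant path norm, so every minimizer has path norm $O(L)$. ∎

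When $\|\Delta\|$ is proportional to $L$, the added term reduces the sample complexity from exponential to polynomial.

## 6 Related Work

The closest work is Razin et al. (2022), to whom we owe the question, the task, and the proposal to counter locality by regularization. Their regularizer acts on input gradients, and we do not analyze it. Other accounts of locality concern expressiveness (Cohen & Shashua, 2017; Alexander et al., 2023).

The random walk picture and the scale $\sqrt L$ are due to Luo et al. (2016), whose theory treats uniform or random weights. Tomasini et al. (2023) model trained filters by diffusion. Di Giovanni et al. (2024) bound interactions in graph networks under given bounds on the weights. Our estimate for residual networks follows the pattern of Lieb & Robinson (1972). In contrast with these works, we derive the bound on the weights from the learning rule, and obtain matching upper and lower bounds on sample complexity.

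Geifman et al. (2022) relate the eigenvalues of convolutional kernels to path counts and find a bias towards nearby pixels, with constants that depend on depth. Xiao (2022) and Cagnetta et al. (2023) study spectra of hierarchical convolutional kernels. Theorem 4 uses the power series viewpoint of this literature and determines the joint dependence on range and depth.

Norm minimization has been characterized for certain linear convolutional networks (Gunasekar et al., 2018; Jagadeesan et al., 2022). In deep ReLU networks it favors low rank (Timor et al., 2023; Jacot, 2023), and with full-size filters it favors few frequencies (Wen & Jacot, 2024). The idea of comparing a cheap interpolant with an expensive target appears in Jacot (2023) and Parkinson et al. (2024). Our Rademacher bound for plain networks uses the method of Golowich et al. (2018), which Galanti et al. (2023) applied to convolutional networks. We know of no earlier bound on the range of the dependencies that norm minimization learns.

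## 7 Summary

Under norm minimization and under wide gradient descent, deep ReLU convolutional networks need exponentially many examples to learn long-range dependencies that they easily express. We determined both exponents for plain networks, showed that depth does not help minimum-norm residual networks, and proved that an explicit regularizer removes the exponential cost for plain networks. This confirms, in these settings, the explanation of locality proposed by Razin et al. (2022). Gradient descent at finite width remains open, as do networks with strides, biases or normalization layers.

## Appendix A: Deferred Proofs

### A.1 Additional Notation

Let $f_p(x):=\langle a,h^L_p\rangle$, and note that $f_p(0)=0$. We write $*$ for convolution on $\mathbb Z^q$, $\mathbf 1_p$ for the indicator of $p$, and $\mathbf e$ for a coordinate vector. $P_\ell$ is the $\ell$-fold convolution of the uniform distribution on $J$. A *profile* is a non-negative function $w$ on $J$ with $\sum_jw_j^2=1/k$, so that $\sum_jw_j\le1$. For plain networks let
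$$M(\theta):=\|a\|\,\|U\|\prod_{l=1}^L\sqrt k\,\|W^l\|.$$
Since $\|\bar W^l\|\le\sqrt k\|W^l\|$, we have $\Pi(\theta)\le M(\theta)$.

For a class $\mathcal F$ of functions on images, $T_p\mathcal F$ is its translate by $p$, and $\operatorname{ac}\mathcal F$ is its absolutely convex hull. Let $Z(\mathcal F):=\sup_{f\in\mathcal F}|\sum_i\varepsilon_if(x^i)|$, where the $\varepsilon_i$ are independent uniform signs.

We use the standard *margin bound* (Bartlett & Mendelson, 2002). Suppose that $B\ge1$ and $\mathbb EZ(\mathcal F)\le B\sqrt n$ for all samples. Then with probability at least $0.9$, every $f\in\mathcal F$ with $\min_iy_if(x^i)\ge3/4$ satisfies $\Pr[yf(x)\le1/4]\le CB/\sqrt n$.

### A.2 Useful Lemmas

**Lemma 1.** *A plain minimum-norm network minimizes $M$ under the constraints of (3). A feasible network whose squared norm is within a factor $1+\beta$ of optimal minimizes $M$ within a factor $(1+\beta)^{(L+2)/2}$.*

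*Proof.* The AM–GM inequality gives $M\le k^{L/2}(\|\theta\|^2/(L+2))^{(L+2)/2}$. Rescaling the $L+2$ layers to equal norms, by factors whose product is one, preserves $f_\theta$ and $M$ and gives equality. ∎

**Lemma 2.** *For every network there is $Q:\mathbb Z^q\to\mathbb R_{\ge0}$ such that*
$$|f_p(x)-f_p(\tilde x)|\le\sum_vQ(p-v)\|x_v-\tilde x_v\|$$
*for all $p,x,\tilde x$, and the following hold.*

*(i) For plain networks, $Q=M(\theta)K$, where $K$ is a convolution of $L$ profiles.*

*(ii) For residual networks, $\sum_{\|v\|_\infty>R}Q(v)\le\exp(C\|\theta\|^2-R/r)$ for all $R\ge0$.*

*Proof.* Let $D^l(p):=\|h^l_p(x)-h^l_p(\tilde x)\|$. Since $\sigma$ is 1-Lipschitz, $D^0(p)\le\|U\|\|x_p-\tilde x_p\|$.

(i) We may assume that no layer is zero. Then $w^l_j:=\|W^l_j\|/(\sqrt k\|W^l\|)$ is a profile, and $D^l\le\sqrt k\|W^l\|\,w^l*D^{l-1}$.

(ii) With $\nu^l_j:=\|V^l\|\|W^l_j\|$ we have $D^l\le(\mathbf 1_0+\nu^l)*D^{l-1}$. Let $Q$ be $\|a\|\|U\|$ times the convolution of these $L$ kernels. The weight $e^{\|v\|_\infty/r}$ is submultiplicative and at most $e$ on $J$. Hence
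$$\sum_vQ(v)e^{\|v\|_\infty/r}\le\|a\|\|U\|\prod_l\big(1+e\sqrt k\|V^l\|\|W^l\|\big)\le e^{C\|\theta\|^2}.\qquad∎$$

**Lemma 3.** *Let $O(K):=\sum_p\sqrt{K(p)K(p-\Delta)}$. If $K$ is a convolution of at most $L$ profiles, then $O(K)\le N_{\rm norm}^{-1/2}$. Moreover, $O(P_L)\le N_{\rm ker}^{-1}$.*

*Proof.* Write $\hat K(\lambda):=\sum_pK(p)e^{\langle\lambda,p\rangle}$. By Cauchy–Schwarz,
$$O(K)\le e^{-\langle\lambda,\Delta\rangle/2}\big(\hat K(\lambda)\hat K(-\lambda)\big)^{1/2}.$$
Every profile satisfies
$$\hat w(\lambda)\hat w(-\lambda)\le\Big(\sum_jw_j\cosh\langle\lambda,j\rangle\Big)^2\le\psi(\lambda).$$
Also $\psi\ge1$ and $\hat P_L(\pm\lambda)=\varphi(\lambda)^L$. Optimizing over $\lambda$ gives both claims. ∎

**Lemma 4.** *We have $N_{\rm norm}\le(4k)^L$, and:*

*(i) some even profile $w$ satisfies $w^{*(L-1)}(\Delta/2)\ge L^{-C}N_{\rm norm}^{-1/2}$;*

*(ii) $P_L(\Delta/2)\ge L^{-C}N_{\rm ker}^{-1}$;*

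*(iii) $P_{L-1}(\mathbf e)\ge L^{-C}$.*

*Proof.* Let $\pi$ be a distribution on $J$ with mean $\mu$ and all $\pi_j\ge c$. We claim that $\pi^{*\ell}(z)\ge\ell^{-C}$ if $\ell\ge C$, $z\in\mathbb Z^q$ and $\|z-\ell\mu\|_\infty\le r$.

Choose integers $n_j=\ell\pi_j+O(1)$ with $\sum n_j=\ell$ and $\sum jn_j=z$. To do so, round, correct the second sum using the coordinate vectors, and correct the first using $j=0$. These integers are non-negative for large $\ell$. The probability of this type is at least $(\ell+1)^{-k}e^{-\ell\,\mathrm{KL}}$ (Cover & Thomas, 2006, Theorem 11.1.4), where $\mathrm{KL}\le\sum_j(n_j/\ell-\pi_j)^2/\pi_j=O(\ell^{-2})$. This proves the claim, and with it (iii).

Keeping one corner of $J$ in the sum defining $\psi$ gives
$$\langle\lambda,\Delta\rangle/L-\log\psi(\lambda)\le\log(4k)-\gamma\|\lambda\|_1.$$
So $N_{\rm norm}\le(4k)^L$, and the supremum is attained at some $\lambda$ with $\|\lambda\|\le C$ and $\nabla\psi(\lambda)/\psi(\lambda)=\Delta/L$. Put
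$$w_j:=\frac{\cosh\langle\lambda,j\rangle}{k\sqrt{\psi(\lambda)}},\qquad\pi_j:=\frac{w_je^{\langle\lambda,j\rangle}}{\sqrt{\psi(\lambda)}}.$$
Then $w$ is an even profile, and $\pi$ is a distribution with $\pi_j\ge c$ and mean $\nabla\psi/(2\psi)=\Delta/(2L)$. Part (i) follows from the claim and the identity
$$w^{*(L-1)}(\Delta/2)=\psi(\lambda)^{(L-1)/2}e^{-\langle\lambda,\Delta\rangle/2}\,\pi^{*(L-1)}(\Delta/2).$$

For (ii), the maximizer $\lambda$ defining $N_{\rm ker}$ is bounded for the same reason. The distribution $\pi_j:=e^{\langle\lambda,j\rangle}/(k\varphi(\lambda))$ has mean $\Delta/(2L)$, and $P_L(\Delta/2)=N_{\rm ker}^{-1}\pi^{*L}(\Delta/2)$. ∎

The next lemma turns the overlap of two walks in one channel into a signed output.

**Lemma 5.** *Let $w$ be an even profile, $K:=w^{*(L-1)}$ and $z\in\mathbb Z^q\setminus\{0\}$. There are $\omega\ge2K(z)/L$ and weights $W^2,\dots,W^L,a$, using three channels, with $\|a\|\prod_{l\ge2}\sqrt k\|W^l\|\le C$ and the following property. If the first channel of $h^1$ is a translate of $v$, then for $\tau\ge0$ the output is:*

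- *$-\tau\omega/3$ when $v=\tau\mathbf 1_0$;*
- *$\tau\omega/3$ when $v=\tau(\mathbf 1_z+\mathbf 1_{-z})$;*
- *at most $2r\sqrt\tau\sum_p\sqrt{K(p-z)K(p+z)}-\omega/3$ when $v=\mathbf 1_{\pm z}+\tau\mathbf 1_{\mp z}$.*

*Proof.* Choose $\mathbf e$ with $\langle\mathbf e,z\rangle\ne0$. Let $b_j:=\langle\mathbf e,j\rangle w_j$ and $D:=b*w^{*(L-2)}$. By symmetry among the $L-1$ factors of $K$,
$$D(p)=\frac{\langle\mathbf e,p\rangle}{L-1}K(p).$$
Thus $D$ is odd and $|D|\le rK$. For $v\ge0$ define
$$\Omega(v):=\|D\|_1\|v\|_1-\|D*v\|_1,\qquad\omega:=\Omega(\mathbf 1_z+\mathbf 1_{-z}).$$
We have $\Omega(\tau\mathbf 1_0)=0$, and
$$\Omega(\mathbf 1_z+\tau\mathbf 1_{-z})=\sum_p\Big(|D(p-z)|+\tau|D(p+z)|-|D(p-z)+\tau D(p+z)|\Big).$$
Each summand lies between zero and
$$2\min\{|D(p-z)|,\tau|D(p+z)|\}\le2r\sqrt{\tau K(p-z)K(p+z)}.$$
The same holds with $-z$ in place of $z$. For $\tau=1$ the summand at $p=0$ equals $2|D(z)|$, so $\omega\ge2K(z)/L$.

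Let layers $2,\dots,L-1$ convolve the first channel with $w$. The activations are non-negative, and each such layer has $\sqrt k\|W^l\|=1$. Let layer $L$ apply the three filters $b,-b,w$, and set
$$a:=\Big(-1,\,-1,\,\frac{\|D\|_1-\omega/3}{\|K\|_1}\Big).$$
The last entry lies in $[0,r]$, because $\omega\le2\|D\|_1$. The output is $\Omega(v)-\omega\|v\|_1/3$, which gives all three cases. ∎

**Lemma 6.** *Let $B\ge1$. On any same-class task, with probability at least $0.9$, every plain network that satisfies the constraints of (3) and has $\Pi(\theta)\le B$ has error at most $CBL^{q+1/2}/\sqrt n$.*

*Proof.* We follow Golowich et al. (2018). Define
$$\mathcal H_0:=\{x\mapsto\sigma(\langle u,x_0\rangle):\|u\|\le1\},\qquad\mathcal H_l:=\sigma\circ\operatorname{ac}\bigcup_{j\in J}T_j\mathcal H_{l-1}.$$
By induction, each coordinate of $h^l_p$ is a member of $T_p\mathcal H_l$ times the corresponding coordinate of $\bar W^l\cdots\bar W^1\bar u$. Hence $f_p\in B\operatorname{ac}T_p\mathcal H_L$.

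For $t>0$ let $G_l:=\sup_p\mathbb Ee^{tZ(T_p\mathcal H_l)}$. Removing the absolute value costs a factor 2. The contraction inequality (Ledoux & Talagrand, 1991, Equation 4.20) then removes $\sigma$, and the maximum over $j$ costs a factor $k$. So $G_l\le2kG_{l-1}$. In the same way, and by bounded differences,
$$G_0\le2\sup_p\mathbb Ee^{t\|\sum_i\varepsilon_ix^i_p\|}\le2e^{t\sqrt{2n}+t^2n}.$$
Jensen's inequality with $t=\sqrt{L/n}$ gives $\mathbb EZ(T_p\mathcal H_L)\le C\sqrt{Ln}$. Only $2(2rL+1)^q$ fixed positions can contribute to $f_\theta$, so the margin bound applies. ∎

Our sharp lower bounds use the following task $\mathcal D_n$. There are $4n$ items, $n$ for each side (left or right) and each class. Every item $\alpha$ has its own standard basis vector $\xi_\alpha\in\mathbb R^{4n}$. An example places a uniform left item $\alpha$ at $0$ and an independent uniform right item $\beta$ at $\Delta$. We call a predictor *nearly additive* if, for some function $G$ on items, it is within $1/5$ of $G(\alpha)+G(\beta)$ on all $4n^2$ pairs.

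**Lemma 7.** *For $n$ above an absolute constant $n_1$, a sample of size $n$ from $\mathcal D_n$ has the following properties with probability at least $0.9$.*

*(i) Some $g\in\mathbb R^{4n}$ with $1\le\|g\|\le C\sqrt n\log n$ satisfies $g_\alpha+g_\beta=y$ on the sample.*

*(ii) Every nearly additive $f$ with $yf\ge1$ on the sample has error at least $1/48$.*

*Proof.* View the sample as a bipartite graph with $2n$ vertices on each side, merging repeated edges. Any $t$ given edges are all present with probability at most $(4n)^{-t}$. The expected number of cycles is therefore at most $\sum_{j\ge2}4^{-j}/(2j)\le1/48$. The expected number of paths with $\ell$ edges is at most $4n2^{-\ell}$.

An example shares no item with any other example with probability $(1-\frac1{2n})^{2n-2}\ge1/e$. Changing one example changes the number of such examples by at most 3. By McDiarmid's inequality and the estimates above, with probability at least $0.9$ the graph is a forest, its paths have length $O(\log n)$, and it has $n/3$ disjoint edges.

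(i) Root each tree. Set $g=0$ at the roots, and set $g_{\rm child}=y-g_{\rm parent}$ along each edge. The entries are integers of size $O(\log n)$, not all zero.

(ii) Give a left item the value $v(\alpha):=G(\alpha)$ and a right item the value $v(\beta):=-G(\beta)$. Order the four groups cyclically as (left, $+$), (right, $+$), (left, $-$), (right, $-$). Every pair consists of an item $\alpha$ in some group $i$ and an item $\alpha'$ in group $i+1$. On this pair, $yf$ is within $1/5$ of $v(\alpha)-v(\alpha')$.

Let $\mu_i$ be a median of the values in group $i$. If $\mu_i<\mu_{i+1}-1/5$ for some $i$, then at least $n^2/4$ pairs are misclassified and we are done. Assume otherwise.

Call an item of group $i$ *exceptional* if its value is below $\mu_{i+1}-1/5$ or above $\mu_{i-1}+1/5$. Such an item lies in at least $n/2$ misclassified pairs. On a pair with no exceptional item,
$$yf\le\mu_{i-1}-\mu_{i+2}+3/5\le4/5,$$
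because $i-1\equiv i+3\pmod 4$. Every training pair therefore contains an exceptional item, so there are at least $n/3$ of them. It follows that at least $n^2/12$ of the $4n^2$ pairs are misclassified. ∎

Thus a rule has sample complexity greater than $n\ge n_1$ if, on this event, it returns a nearly additive predictor with $yf\ge1$ on the sample. If a threshold on $n$ used below is smaller than $n_1$, the claimed lower bound is trivial after adjusting constants.

### A.3 Proofs of Proposition 1 and Theorem 5

Let $z:=\Delta/2$. It is a sum of $\lceil\|z\|_\infty/r\rceil\le L-1$ elements of $J$.

In the plain network, let $U$ extract the two class indicators. Layers $1,\dots,L-1$ keep two copies of each, and translate one copy by $z$ and the other by $-z$. Subtracting the class $-1$ channels from the class $+1$ channels gives the fields
$$X=s\mathbf 1_z+s'\mathbf 1_{3z},\qquad Y=s\mathbf 1_{-z}+s'\mathbf 1_z.$$
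Layer $L$ computes the four channels $\sigma(\pm X\pm Y)$, and the output is
$$\sum_p\big(|X_p+Y_p|-|X_p-Y_p|\big)=|s+s'|-|s-s'|=2ss'.$$
This network has $\|\theta\|^2=4L+18$ and $\Pi(\theta)=16$.

In the residual network, $U$ creates the four copies. One block translates them by one step using eight hidden units, which add the translated channels and subtract the originals. After $\lceil\|z\|_\infty/r\rceil$ such blocks, one more writes $|X+Y|-|X-Y|$ to a fifth channel, which $a$ reads. All other blocks are zero, so $\|\theta\|^2\le C\|\Delta\|$. This proves Proposition 1.

The plain network above is feasible for every sample. Hence every minimizer of $\|\theta\|^2+\Pi(\theta)$ has $\Pi(\theta)\le4L+34$, and Lemma 6 proves Theorem 5. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Fix $\mu\in\mathbb Z^q$. For each $p$, evaluate $f_p$ on the restriction of $x$ to $p-\mu+[-R,R]^q$. By translation equivariance, the result is a fixed function $g$ of this window. By Lemma 2, the total error is at most
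$$\|x\|_1\sum_{\|v-\mu\|_\infty>R}Q(v).\tag{6}$$

**Plain networks.** Apply Lemma 5 with $w_j=1/k$ and $z=\mathbf e$. Lemma 4(iii) gives $\omega\ge L^{-C}$. Let $U$ have rows $u_1,\dots,u_n$. Let $W^1$ send channel $i$ to the first channel, with filter $\mathbf 1_{\mathbf e}+\mathbf 1_{-\mathbf e}$ if $y_i=1$ and filter $\mathbf 1_0$ otherwise.

On $x^i$, only channel $i$ of $h^0$ is active, and only at $p_i$. So $y_if(x^i)\ge\delta\omega/3$. After rescaling $a$, the network is feasible and has $M\le L^Cn/\delta$. By Lemma 1, every minimum-norm network obeys this bound.

The kernel $K$ of Lemma 2(i) is a multiple, by a factor at most one, of the law of a sum of $L$ independent $J$-valued vectors. Let $\mu$ be a lattice point nearest to the mean of this sum. By Hoeffding's inequality, for $R\ge1$ the quantity (6) is at most
$$2qMe^{-(R-1)^2/(2r^2L)}\|x\|_1.$$
This gives the stated radius.

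**Residual networks.** Let $\ell:=\lceil\log_2(n/\delta)\rceil$. If $L\le\ell$, take $R=rL$, for which there is no error.

Otherwise, let $U$ have rows $u_i/\sqrt n$. The first block sums the channels of the positive examples and those of the negative examples, with weights $1/\sqrt n$, into two spare channels. On $x^i$, the spare channel of label $y_i$ receives total mass at least $\delta/n$, and the other receives zero. Each of the next $\ell$ blocks doubles both channels at squared norm cost 4, and $a$ reads their difference. The optimal squared norm is thus at most $C\log(2n/\delta)$. Now apply (6) with $\mu=0$ and Lemma 2(ii). This proves Theorem 1.

**Corollary 1.** With probability at least $0.9$, the $2n$ sampled points on the circle have pairwise angles at least $\vartheta:=1/(10n^2)$. Normalizing the vectors $(-\cos\vartheta,-\cos\vartheta,\xi^i)$ shows that the sample is $cn^{-4}$-separated.

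Apply Theorem 1 with $\epsilon=1/300$. The assumption on $n$ gives $2R<\|\Delta\|_\infty$, so no window contains both items. A function of one item is uncorrelated with $ss'$. Hence $|\mathbb E[yf_\theta(x)]|\le2\sqrt2\,\epsilon\le0.01$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Apply Lemma 5 with the profile of Lemma 4(i) and $z=\Delta/2$. By Lemmas 3 and 4,
$$\omega\ge L^{-C}N_{\rm norm}^{-1/2}\ge L^{-C}O(K).$$
We can therefore choose $\tau\in[L^{-C},1/2]$, with a larger $C$, such that $2r\sqrt\tau\,O(K)\le\omega/6$.

Let $U$ have the single non-zero row $(1,\tau,0,\dots,0)$, and let $W^1$ copy this channel. The output is at least $\tau\omega/3$ if $s=s'$, and at most $-\omega/6$ otherwise. After rescaling $a$, this network is feasible for every sample and has $M\le L^C\sqrt{N_{\rm norm}}$. By Lemma 1, every minimum-norm network has $\Pi\le M\le L^C\sqrt{N_{\rm norm}}$. Lemma 6 gives the upper bound.

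**Lower bound.** Write a two-item image as $x+x'$, where $x$ and $x'$ each contain one item. Applying Lemma 2(i) in both orders gives
$$|f_p(x+x')-f_p(x)-f_p(x')|\le2\sqrt2\,M\min\{K(p),K(p-\Delta)\}.$$
By Lemma 3, every plain network therefore satisfies
$$|f_\theta(x+x')-f_\theta(x)-f_\theta(x')|\le2\sqrt2\,M(\theta)\,N_{\rm norm}^{-1/2}.\tag{7}$$

Let $n_1\le n\le N_{\rm norm}$, so that $\log n\le CL$. Take $g$ from Lemma 7(i), with positive and negative parts $g^+,g^-$. Let $U$ have the two non-zero rows $(0,0,g^\pm)$. Let $W^1$ send them to the first channel with filters $\mathbf 1_{\mathbf e}+\mathbf 1_{-\mathbf e}$ and $\mathbf 1_0$, respectively. Complete the network by Lemma 5 with $w_j=1/k$ and $z=\mathbf e$, and multiply $a$ by $6/\omega$.

The output on the image containing only item $\alpha$ is $2g_\alpha$, and $M\le L^{C_1}\sqrt n$ for a constant $C_1$. Suppose that
$$2\sqrt2\,L^{C_1}\sqrt{n/N_{\rm norm}}\le1/5.$$
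By (7), this network has $yf\ge9/5$ on the sample, so it is feasible. By Lemma 1, every minimum-norm network also has $M\le L^{C_1}\sqrt n$. By (7) again, it is nearly additive. Lemma 7(ii) completes the proof. For approximate minimizers, use the second statement of Lemma 1. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Let $n_1\le n\le ce^{c\|\Delta\|}$ with $c$ small, and take $g$ from Lemma 7(i). Then $\ell:=\lceil\log_2\|g\|\rceil$ is at most $L$, since $L\ge\|\Delta\|_\infty/(2r)$.

Let $U$ have rows $(0,0,g^\pm)/\|g\|$, apply $\ell$ doubling blocks, and set $a=2^{-\ell}\|g\|(1,-1)$. The output is $g_\alpha+g_\beta$. So every minimum-norm network has $\|\theta\|^2\le C\log n$.

Apply (6) with $\mu=0$ and $R=\|\Delta\|_\infty/2-1$. No window contains both items, so by Lemma 2(ii) the network is within $2\sqrt2\,n^Ce^{-R/r}$ of an additive function. This is at most $1/5$ for small $c$, and Lemma 7(ii) applies.

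**Upper bound.** By Proposition 1, every minimum-norm network has $\|\theta\|^2\le B:=C\|\Delta\|$. By Lemma 2(ii), there is $R\le C\|\Delta\|$ such that the positions farther than $R$ from both items contribute at most $1/4$ to the output. By the margin bound, it suffices to bound the Rademacher complexity of each of the at most $2(2R+1)^q$ remaining terms $f_p$.

Put $b_i:=\|V^i\|\|W^i\|$. Let $\mathcal G_b$ consist of all functions $\langle v,h^l_0\rangle$, for any $l$, with $\|v\|\le1$, $\|U\|\le1$ and $\sum_{i\le l}b_i\le b$. By homogeneity, $f_p\in B\,T_p\mathcal G_B$. Let $\mathcal S_b:=\sigma\circ\operatorname{ac}\bigcup_{j\in J}T_j\mathcal G_b$.

Unrolling (2) and applying Cauchy–Schwarz gives
$$\langle v,h^l_0\rangle\in\operatorname{ac}\mathcal H_0+\sum_{i\le l}\sqrt k\,b_i\operatorname{ac}\mathcal S_{b_1+\dots+b_{i-1}}.$$
The classes $\mathcal S_t$ increase with $t$, so
$$Z(T_p\mathcal G_b)\le Z(T_p\mathcal H_0)+\sqrt k\int_0^bZ(T_p\mathcal S_t)\,dt.$$
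Let $\mathcal R(b):=\sup_p\mathbb EZ(T_p\mathcal G_b)$. It is finite, since the functions involved are bounded by $\sqrt2e^{\sqrt kb}$ on the sample. By contraction,
$$\mathcal R(b)\le2\sqrt{2n}+2k^{3/2}\int_0^b\mathcal R(t)\,dt.$$
Grönwall's inequality gives $\mathcal R(B)\le e^{C\|\Delta\|}\sqrt n$, as required. ∎

### A.7 Proof of Theorem 4

Let $\kappa(\rho):=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, so that $\kappa'(\rho)=1-(\arccos\rho)/\pi$. The tangent kernel of (1) is given by the following recursion (Arora et al., 2019). For images $x,\tilde x$, start from $\Sigma^0_{p\tilde p}=\Theta^0_{p\tilde p}=\langle x_p,\tilde x_{\tilde p}\rangle$. Let $S^l_p$ be the value of $\Sigma^l_{pp}$ for the pair $(x,x)$, and define $\tilde S^l_{\tilde p}$ likewise. With $\rho:=\Sigma^l_{p\tilde p}/(S^l_p\tilde S^l_{\tilde p})^{1/2}$, set
$$\Gamma^l_{p\tilde p}:=(S^l_p\tilde S^l_{\tilde p})^{1/2}\kappa(\rho),\qquad\Lambda^l_{p\tilde p}:=\Gamma^l_{p\tilde p}+\kappa'(\rho)\Theta^l_{p\tilde p},$$
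$$\Sigma^{l+1}_{p\tilde p}:=\frac1k\sum_j\Gamma^l_{p-j,\tilde p-j},\qquad\Theta^{l+1}_{p\tilde p}:=\frac1k\sum_j\Lambda^l_{p-j,\tilde p-j}.$$
Both $\Gamma^l_{p\tilde p}$ and $\Lambda^l_{p\tilde p}$ are zero if $S^l_p\tilde S^l_{\tilde p}=0$. The kernel is $\mathcal K(x,\tilde x):=\sum_{p,\tilde p}\Lambda^L_{p\tilde p}$, and $\|\cdot\|_{\mathcal K}$ denotes its Hilbert space norm.

The first lemma is the standard linearization argument.

**Lemma 8.** *If some function in the Hilbert space of $\mathcal K$ interpolates the sample, wide gradient descent returns the interpolant $\hat f$ of least norm.*

*Proof.* Fix finitely many inputs. Let $\tilde h^l_p$ be the pre-activations, scaled by $\sqrt{2/(km)}$ in each of the layers $1,\dots,l$. The backward vectors are $\sqrt m$ times the derivatives of $F_\theta$ with respect to $\tilde h^l_p$ and $\sigma(\tilde h^l_p)$.

Since $a$ is centered and independent of the other weights, the Master Theorem of Yang (2020) applies at $\theta_0$. It states that coordinate averages of polynomially bounded functions of these vectors converge almost surely to the corresponding Gaussian expectations. In particular, inner products of the gradients $\nabla F_{\theta_0}$ converge to $\mathcal K$.

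Consider a ball of fixed radius around $\theta_0$. With probability tending to one, all weight matrices have operator norm $O(\sqrt m)$, so each $\tilde h^l_p$ moves by $O(1)$ within the ball. It either vanishes for all $\theta$, or has a non-degenerate Gaussian limit. Hence only $o(m)$ of its coordinates change sign.

The backward vectors at $\theta_0$ have bounded empirical fourth moments, so their restrictions to $o(m)$ coordinates have norm $o(\sqrt m)$. By downward induction on $l$, every backward vector $g$ moves by $o(\sqrt m)$. Each block of $\nabla F_\theta$ is a fixed linear combination of terms $m^{-1}g\,\sigma(\tilde h)^\top$, $m^{-1/2}g\,x_p^\top$ or $m^{-1/2}\sigma(\tilde h)$. So $\nabla F_\theta$ moves by $o(1)$, uniformly in the ball.

By induction over steps, any fixed number of steps stays in a ball of fixed radius, and the predictor converges in probability to the corresponding iterate of kernel gradient descent started at zero. For a small step size, these iterates converge to $\hat f$. ∎

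By homogeneity, we may divide the pixels of a task by $\sqrt2$. We work with all images $(u,u')$ that have unit vectors at $0$ and $\Delta$. For these, $S^l=A^l+B^l$, where $A^l_p:=P_l(p)$ and $B^l_p:=P_l(p-\Delta)$. The recursion preserves the offset $p-\tilde p$, so
$$\mathcal K\big((u,u'),(\tilde u,\tilde u')\big)=\Phi\big(\langle u,\tilde u\rangle,\langle u',\tilde u'\rangle\big)+\Psi_1(\langle u,\tilde u'\rangle)+\Psi_2(\langle u',\tilde u\rangle)\tag{8}$$
for some $\Psi_1,\Psi_2$, where $\Phi:=\sum_p\Lambda^L_{pp}$.

The Taylor coefficients of $\kappa$, and those of $\kappa'$, are non-negative and sum to one. By induction, all terms of the recursion with $p=\tilde p$ are power series with non-negative coefficients, convergent on $[-1,1]^2$. Write
$$\Phi(t,t')=\sum_{\mu,\nu\ge0}c_{\mu\nu}t^\mu t'^\nu,\qquad\zeta^2:=\sum_{\mu,\nu\ge1}c_{\mu\nu}.$$

**Lemma 9.** *We have $\mathcal K(x,x)\le L^C$, $\ \zeta^2\le L^C/N_{\rm ker}$, $\ c_{10},c_{01}\ge L^{-C}$ and $c_{11}\ge L^{-C}/N_{\rm ker}$.*

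*Proof.* At $(t,t')=(1,1)$ we have $\Theta^l_{pp}=(l+1)S^l_p$ and $\Lambda^l_{pp}=(l+2)S^l_p$. The matrix $\Lambda^L$ for the pair $(x,x)$ is positive semidefinite and supported on $O(L^q)$ positions, which gives the first bound. We now consider only $p=\tilde p$ and omit the position.

At $(1,0)$, the inequality $\kappa(\rho)\ge\rho$ gives $\Sigma^l\ge A^l$, so $1-\rho\le B^l/S^l$. Also $1-\kappa'(\rho)\le\sqrt{1-\rho}$. With $E^l:=(l+1)S^l-\Theta^l\ge0$,
$$
\begin{aligned}
(l+2)S^l-\Lambda^l&=S^l(1-\kappa(\rho))+(l+1)S^l(1-\kappa'(\rho))+\kappa'(\rho)E^l\\
&\le(l+2)\sqrt{S^lB^l}+E^l.
\end{aligned}
$$
Now $E^0=B^0$, and $E^{l+1}$ is the average of the left side over shifts in $J$. By Cauchy–Schwarz, the same average of $\sqrt{S^lB^l}$ is at most $\sqrt{S^{l+1}B^{l+1}}$. Induction gives $E^l\le(l+1)^2\sqrt{S^lB^l}$, and hence
$$\Lambda^L(1,1)-\Lambda^L(1,0)\le(L+2)^2\sqrt{S^LB^L}.$$
The left side bounds the contribution of this position to $\zeta^2$. By symmetry, we may replace $B^L$ by $\min\{A^L,B^L\}$. Since $S^L\min\{A^L,B^L\}\le2A^LB^L$, Lemma 3 gives
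$$\zeta^2\le\sqrt2(L+2)^2O(P_L)\le L^C/N_{\rm ker}.$$

At $(0,0)$, every position with $S^l>0$ has the same correlation $\rho_l$, where $\rho_0=0$ and $\rho_{l+1}=\kappa(\rho_l)$. Since
$$\kappa(\rho)-\rho=\int_\rho^1(1-\kappa')\ge c(1-\rho)^{3/2},$$
the sequence $(1-\rho_l)^{-1/2}$ grows by at least a constant in each step. Therefore $\kappa'(\rho_l)\ge\max\{1/2,\,1-C/(l+1)\}$, and
$$\chi_l:=\prod_{i<l}\kappa'(\rho_i)\ge L^{-C}\qquad\text{for }l\le L+1.$$
Differentiating the recursion at $(0,0)$ gives $\partial_t\Sigma^l=\chi_lA^l$ and $\partial_{t'}\Sigma^l=\chi_lB^l$. The coefficients of $\Lambda^L$ dominate those of $\Gamma^L$, so $c_{10},c_{01}\ge\chi_{L+1}$. Keeping only the position $\Delta/2$ and using $\kappa''\ge1/\pi$,
$$c_{11}\ge\kappa''(\rho_L)\chi_L^2\frac{A^LB^L}{S^L}\ge\frac{\chi_L^2}{2\pi}P_L(\Delta/2).$$
Lemma 4(ii) completes the proof. ∎

**Upper bound.** Let $v:=(1,-1,0,\dots,0)/\sqrt2$ and
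$$H:=\frac14\sum_{\varepsilon,\varepsilon'\in\{\pm1\}}\varepsilon\varepsilon'\,\mathcal K\big(\cdot,(\varepsilon v,\varepsilon'v)\big).$$
The terms $\Psi_1,\Psi_2$ of (8) cancel. An item of class $s$ has inner product $s/2$ with $v$. So on every task,
$$H(x)=ss'\sum_{\mu,\nu\text{ odd}}c_{\mu\nu}2^{-\mu-\nu},\qquad\|H\|_{\mathcal K}^2=\sum_{\mu,\nu\text{ odd}}c_{\mu\nu}\le\zeta^2.$$
A multiple of $H$ thus interpolates every sample, and
$$\|\hat f\|_{\mathcal K}\le4\zeta/c_{11}\le L^C\sqrt{N_{\rm ker}}.$$
A Hilbert space ball of radius $B$ has $\mathbb EZ\le B\sqrt{n\max_x\mathcal K(x,x)}$. The margin bound gives the upper bound.

**Lower bound.** Consider $\mathcal D_n$ with $n_1\le n\le N_{\rm ker}$. Let $\bar o:=(1,1,0,\dots,0)/\sqrt2$ and $u_\alpha:=(0,0,\xi_\alpha)$. For a left item define
$$H_\alpha:=\tfrac12\big[\mathcal K(\cdot,(u_\alpha,\bar o))-\mathcal K(\cdot,(-u_\alpha,\bar o))\big],$$
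and for a right item exchange the two positions.

By (8), these functions are mutually orthogonal, because the inner products involved do not depend on the signs. By (8) and Lemma 9, each has norm at most $L^C$, and on the support of $\mathcal D_n$ it equals a number $\eta_\alpha\ge L^{-C}$ times the indicator that $\alpha$ is present. With $g$ from Lemma 7(i), the function $\sum_\alpha g_\alpha H_\alpha/\eta_\alpha$ interpolates the sample. Since $\log n\le CL$, we get $\|\hat f\|_{\mathcal K}\le L^C\sqrt n$.

Fix a pair $(\alpha_0,\beta_0)$. For any pair $(\alpha,\beta)$, let $t,t'\in[0,1]$ be the inner products of $\alpha$ with $\alpha_0$ and of $\beta$ with $\beta_0$. By (8), the functional
$$f\mapsto f(\alpha,\beta)-f(\alpha,\beta_0)-f(\alpha_0,\beta)+f(\alpha_0,\beta_0)$$
has squared norm $4\sum_{\mu,\nu\ge1}c_{\mu\nu}(1-t^\mu)(1-t'^\nu)\le4\zeta^2$. Hence $\hat f$ is within $2\zeta\|\hat f\|_{\mathcal K}\le L^C\sqrt{n/N_{\rm ker}}$ of an additive function. It is therefore nearly additive when $n\le L^{-C}N_{\rm ker}$, for a larger $C$, and Lemma 7(ii) completes the proof. ∎
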